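# What Does Strict Locality Cost a Learning Method?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning method is strictly local if its prediction at a point ignores the labels, though not necessarily the inputs, outside a shrinking neighborhood of that point. Zakai and Ritov suggested that this restriction is one reason why support vector machines outperform methods such as k-NN. We determine its worst-case cost for binary labels, both in classification and in regression with label probabilities bounded away from 0 and 1. Every method has a local counterpart whose loss is bounded by an explicit function of the radius and of the original learning curve. For every curve satisfying a regularity condition, this bound is optimal up to constants. A convergence exponent $\beta$ becomes $\beta$ in the $\mathcal L_2$ norm, $\beta/(1+\beta)$ in the $\mathcal L_1$ norm, and $\beta/(1+2\beta)$ in classification, whenever these values are below $1/2$. We also give a family of smooth, symmetric threshold problems on the unit interval on which a standard, universally consistent support vector machine converges faster than every power of $n$, while every strictly local classifier fails to attain $O(n^{-1/2})$ on some member.

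## 1 Introduction

Nearest neighbor rules and kernel estimators predict from the labels of nearby examples. A support vector machine can be influenced by every label in the training set. Zakai and Ritov [ZR08] proposed that this difference helps to explain the success of the latter. They showed that all consistent methods are approximately local, and they isolated a stronger property, **strict locality**, which the classical methods have and kernel machines generally lack.

Their evidence that strict locality is harmful is a construction that slightly improves a given strictly local method on a Lipschitz class. The improvement occurs on very rare training sets and is obtained by enlarging the radius, so it does not separate rates of convergence. They leave the connection with support vector machines as a hypothesis. Two questions therefore remain. How much can any method gain from far-off labels? And does a support vector machine actually realize such a gain?

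At first sight the first question has no useful answer. A method may exploit an arbitrary relation between distant regions, and the labels in one region may spell out the regression function in another. There is nevertheless a limit. A method that already predicts the distribution of a label accurately cannot learn much from seeing it. Its own learning curve thus bounds the information that it has extracted from the data. We turn this observation into a construction: run the method on labels that it generates itself, and let the real labels in each small region choose among the resulting predictors.

This yields a local counterpart of any learning method, and we prove that the resulting guarantee is optimal in the worst case. The answer depends on the loss. Suppose that labels are binary and, in regression, that their probabilities stay away from 0 and 1. For polynomial learning curves in the ranges given in Section 3, restricting the labels to radius $r$ in dimension $d$ multiplies the sample size needed for accuracy $\varepsilon$ by a worst-case factor of order

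$$r^{-d}\ \text{ in }\mathcal L_2,\qquad r^{-d}/\varepsilon\ \text{ in }\mathcal L_1,\qquad r^{-d}/\varepsilon^2\ \text{ in classification}.$$

The radius may shrink arbitrarily slowly. Thus far-off labels cannot improve a nonparametric exponent in noisy least-squares regression, whereas in classification they can improve it enormously.

We answer the second question affirmatively. On a family of smooth one-dimensional problems, the hinge-loss support vector machine with the Laplace kernel has an infinite convergence exponent. The best exponent that a strictly local classifier can guarantee on this family is $1/2$.

Section 2 fixes the setting. Section 3 gives the definitions, reviews earlier work and summarizes the results. Section 4 presents the localization theorem, and Section 5 shows that it is optimal. Section 6 treats support vector machines, and Section 7 discusses the conclusions. Proofs appear in the appendices.

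## 2 Formal Setting

Let $X=[0,1]^d$ and $Y=\{-1,+1\}$. A distribution $P$ on $X\times Y$ is specified by its marginal $\mu$ on $X$ and its regression function $f^*(x)=E(y\mid x)$. The training set $S_n=((x_i,y_i))_{i\le n}$ is an i.i.d. sample from $P$, and $x\sim\mu$ is an independent query. A *learning method* is a measurable function $f(S_n,x)$, defined for all $n\ge0$.

We treat three losses together, indexed by $p\in\{0,1,2\}$:

$$\ell_0(u,v)=|v|\,1\{uv<0\},\qquad \ell_1(u,v)=|u-v|,\qquad \ell_2(u,v)=(u-v)^2 .$$

Predictions lie in $\{-1,+1\}$ when $p=0$ and in $[-1,1]$ otherwise. When a real prediction is converted into a class, zero counts as positive. Put $q=\max(p,1)$. For a fixed predictor $h$ and a method $f$, define

$$\mathcal E(h)=E_x\,\ell_p(h(x),f^*(x)),\qquad L_n(f,P)=\big(E_{S_n}\mathcal E(f(S_n,\cdot))\big)^{1/q}.$$

Thus $L_n$ is the excess probability of misclassification for $p=0$, the mean absolute error for $p=1$, and the root mean squared error for $p=2$. Always $L_n\le2$. A method is **consistent** on $P$ if $L_n(f,P)\to0$, and **universally consistent** if this holds for all $P$.

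Fix $\rho\in[1/2,1)$. For $p\in\{1,2\}$, call $P$ **admissible** if $|f^*|\le\rho$. For $p=0$ every distribution is admissible. Admissibility requires no smoothness of $f^*$ and places no condition on $\mu$.

The letters $C,c$ denote positive constants that may change from line to line.

## 3 Definitions and Overview

We begin with a quantitative form of the definition in [ZR08].

**Definition 1** *Given $\mu$, a method $g$ is **$(r,\delta)$-local** at sample size $n$ if the following holds with probability at least $1-\delta$ over $x_1,\dots,x_n,x$: any two label vectors that agree on $\{i:\|x_i-x\|\le r\}$ give the same value of $g(S_n,x)$. It is **strictly local** if it is $(R_n,\delta_n)$-local at each $n$, for some $R_n\searrow0$ and $\delta_n\to0$.*

This property involves $P$ only through $\mu$, and it is preserved when the radius is enlarged. Allowing $\delta_n>0$ accommodates k-NN. Our constructions have $\delta_n=0$ for every marginal, while our lower bounds permit exceptional events.

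A *curve* is a nonincreasing sequence $a=(a_i)_{i\ge0}$ of nonnegative numbers. It will serve as an upper bound on $L_i(f,P)$.

**Definition 2** *For a curve $a$ and $N>0$, let*

$$H(\varepsilon)=\sum_{i:\ a_i>\varepsilon}a_i^{\,p},\qquad \Phi(a,N)=\inf\{\varepsilon\ge N^{-1/2}:\ H(\varepsilon)\le N\varepsilon^2\}.$$

*We call $\Phi(a,N)$ the **localized rate** of $a$. Here and below, $a_i^0=1$.*

Informally, $H(\varepsilon)$ bounds the information that the method can collect before reaching accuracy $\varepsilon$. The quantity $N\varepsilon^2$ is the information available from $N$ nearby labels at that accuracy. Directly from the definition, $\Phi$ is nonincreasing in $N$, and for $\Lambda\ge1$,

$$\Phi(\Lambda a,N)\le\Lambda\Phi(a,N),\qquad \Phi(a,N/\Lambda^2)\le\Lambda\Phi(a,N).\tag{1}$$

Our main result is that a learning curve $a$ becomes $\Phi(a,nr^d)$ under localization to radius $r$. For $a_i=(i+1)^{-\beta}$ this gives the following worst-case picture on admissible distributions.

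| Loss | Original exponent | Exponent after localization | Factor in sample size |
|---|---|---|---|
| $\mathcal L_2$ | $0<\beta<1/2$ | $\beta$ | $r^{-d}$ |
| $\mathcal L_1$ | $0<\beta<1$ | $\beta/(1+\beta)$ | $r^{-d}\varepsilon^{-1}$ |
| Classification | $\beta>0$ | $\beta/(1+2\beta)$ | $r^{-d}\varepsilon^{-2}$ |

We now turn to earlier work. Fitting a global model to nearby examples was advocated in [BV92], and limitations of local kernels were studied in [BDR06]. The results of [ZR08, ZR09] apply to arbitrary consistent methods but give no rates. For particular methods, [Hab13] proves consistency after localization, and [MS16, BS22] obtain rates for localized support vector machines under regularity assumptions. Backurs, Blum and Gupta [BBG20] simulate a near-optimal Lipschitz predictor with few label queries. Cai [Cai08] determines how many sequence coordinates an adaptive estimator must pool. We know of no earlier characterization of the cost of spatial locality for arbitrary methods.

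The closest technique is the reduction of Hopkins, Kane, Lovett and Mahajan [HKLM24] from agnostic to realizable learning. They run a learner on the possible labelings of an unlabeled sample and then select among its outputs. Our upper bound for classification is essentially their idea, applied in each cell and made adaptive to the unknown learning curve. In regression, enumerating labelings gives the wrong exponent, and we instead draw them from the method's own predictions.

This step uses three familiar ideas: sampling from successive predictive distributions [FHW23], the identity between cumulative prediction risk and relative entropy [YB99], and encoding a sample by its position in a random list [HJMR10]. Our selection rule is a penalized tournament in the tradition of [DL01, Bar11]. The lower bounds use the testing arguments of Le Cam and Assouad [Tsy09], together with labels that encode the target, a device that also appears in [HKLM24].

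Finally, very fast classification rates are known under margin conditions, for plug-in rules [AT07] and for support vector machines [CV23]. Like those works, we obtain a fast rate from uniform concentration around a function with the correct sign. Our contribution in Section 6 is to do so on a family where every strictly local classifier is slow.

## 4 Localizing an Arbitrary Method

**Theorem 3** *Fix $p\in\{0,1,2\}$, a method $f$, a sample size $n\ge1$, and a measurable partition of $X$ into $K$ cells. There is a deterministic rule $g$, whose prediction at $x$ uses no label outside the cell of $x$, with the following property. For every admissible $P$ and every curve $a$ such that $L_i(f,P)\le a_i$ for all $i$,*

$$L_n(g,P)\le C\,\Phi(a,n/K).$$

*The constant depends only on $\rho$. The rule $g$ depends on neither $P$ nor $a$.*

The proof appears in Appendix A. For $r\le1$, we can divide $X$ into $\lceil\sqrt d/r\rceil^d$ cubes of diameter at most $r$. By (1), this gives an $(r,0)$-local rule with

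$$L_n(g,P)\le C_{\rho,d}\,\Phi(a,nr^d).\tag{2}$$

The comparison holds separately at each distribution. If $f$ adapts to smoothness, sparsity or a hidden symmetry, then $g$ benefits without being told which structure is present.

For $p=2$ and integer $N\ge1$, the localized rate is a running average of the learning curve:

$$\Phi(a,N)^2\ \le\ \frac1N\Big(1+\sum_{i<N}a_i^2\Big)\ \le\ 3\,\Phi(a,N)^2 .\tag{3}$$

For the first inequality, take $\varepsilon^2$ equal to the middle expression. Then $a_{N-1}\le\varepsilon$, so $H(\varepsilon)\le N\varepsilon^2$. For the second, use $\sum_{i<N}a_i^2\le H(\varepsilon)+N\varepsilon^2$.

Three variants are verified at the end of Appendix A. For $p=1$, admissibility can be dropped at the cost of a factor $\sqrt{\log(2n)}$. For $p\in\{1,2\}$, Theorem 3 also holds when $y=f^*(x)+\xi$, with $|f^*|\le1$ and independent standard Gaussian noise $\xi$. Finally, if $\mu$ is known, then $g$ need not see the far-off inputs either.

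## 5 The Price of Strict Locality

We next show that (2) cannot be improved in general. We need to exclude curves that drop too abruptly.

**Definition 4** *A curve is **regular** with index $b>0$ if $a_0=1$, $a_i\to0$, the sequence $(i+1)^ba_i$ is nondecreasing, and $pb\le1$.*

This allows decay as fast as $n^{-1/2}$ in $\mathcal L_2$, as fast as $n^{-1}$ in $\mathcal L_1$, and of any polynomial order in classification. It also allows arbitrarily slow decay and long plateaus.

**Theorem 5** *Fix $p\in\{0,1,2\}$ and a regular curve $a$ with index $b$. Let $0<r<1/4$ and $nr^d\ge1$. There are a method $f$ and a finite family $\mathcal P$ of distributions, all with uniform marginal and $|f^*|\le1/2$, such that*

$$L_i(f,P)\le C_b\,a_i\qquad\text{for all } i\ge0,\ P\in\mathcal P,$$

*while every $g$ that is $(r,1/16)$-local at sample size $n$ satisfies*

$$\max_{P\in\mathcal P}L_n(g,P)\ge c_d\,\Phi(a,nr^d).$$

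The proof, in Appendix B, writes the same string twice. One copy is easy to read, and is arranged so that reading it never costs more loss than the curve allows. The other copy is far away, faint, and spread over a large region.

Even the logarithm implicit in (3) is necessary. A mean squared error of order $1/n$ can become one of order $\log(nr^d)/(nr^d)$.

In Theorem 5 the method and the family depend on $n$ and $r$. For polynomial rates, a single universally consistent method defeats all strictly local methods. Define

$$\beta^*=\min\Big\{\frac{\beta}{1+(2-p)\beta},\ \frac12\Big\}.$$

**Theorem 6** *Fix $p\in\{0,1,2\}$.*

*(a) Let $f$ be any method, and let $R_n\searrow0$ satisfy $R_n\le1$ and $nR_n^d\to\infty$. There is a method $g$, which is $(R_n,0)$-local at each $n$, such that the following holds on every admissible $P$. If $f$ is consistent on $P$, so is $g$. For every $\beta>0$,*

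$$L_n(f,P)=O(n^{-\beta})\quad\Longrightarrow\quad L_n(g,P)=O\big((nR_n^d)^{-\beta^*}\big),$$

*with an additional factor $\sqrt{\log n}$ when $p\beta=1$.*

*(b) Let $\beta>0$ and $p\beta<1$. There are a universally consistent method $f$ and a family $\mathcal P$, with uniform marginal and $|f^*|\le1/2$, such that $\sup_{P\in\mathcal P}L_n(f,P)=O(n^{-\beta})$ and the following holds. For every strictly local $g$, some $P\in\mathcal P$ satisfies*

$$\limsup_n\, n^{\beta^*}L_n(g,P)=\infty\quad(p=1,2),\qquad \limsup_n\, n^{\beta^*}(\log n)\,L_n(g,P)=\infty\quad(p=0).$$

The proof appears in Appendix C. In regression with $p\beta<1$, the two parts meet exactly. The rate $n^{-\beta^*}$ can be guaranteed up to any prescribed factor tending to infinity, and it cannot be guaranteed up to a constant.

## 6 Classification by Support Vector Machines

The methods in Section 5 are designed for the lower bounds. We now show that a standard method also gains from far-off labels.

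Let $d=1$ and $p=0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the Laplace kernel $k(x,x')=e^{-|x-x'|}$ on $[0,1]$. Fix $0<s<1/2$, put $\lambda_n=n^{-s}$, and define

$$\hat F_n=\arg\min_{F\in\mathcal H}\Big\{\lambda_n\|F\|_{\mathcal H}^2+\frac1n\sum_{i=1}^n(1-y_iF(x_i))_+\Big\},\qquad f_{\rm SVM}(S_n,x)=\operatorname{sign}\hat F_n(x).$$

The kernel is universal, $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Hence $f_{\rm SVM}$ is universally consistent [Ste05].

Let $\mathcal F$ consist of the odd, nondecreasing functions $\varphi\in C^\infty[-1,1]$ whose derivatives all vanish at $0$ and which satisfy $\varphi(1/10)\ge1/4$ and $\varphi(1)\le1/2$. This is a closed convex subset of $C^\infty[-1,1]$. Therefore $\mathcal S=[1/3,2/3]\times\mathcal F$ is a complete metric space. For $(t,\varphi)\in\mathcal S$, let $P_{t,\varphi}$ have uniform marginal and

$$f^*(x)=\varphi(x-t).$$

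These are threshold problems whose labels become very noisy near the threshold.

**Theorem 7** *(a) For every $(t,\varphi)\in\mathcal S$ and every $\beta>0$,*

$$L_n(f_{\rm SVM},P_{t,\varphi})=O(n^{-\beta}).$$

*(b) For every strictly local classifier $g$, there is a dense $G_\delta$ set of $(t,\varphi)\in\mathcal S$ on which*

$$\limsup_n\ \sqrt n\,L_n(g,P_{t,\varphi})=\infty .$$

The proof appears in Appendix D. Inside the noisy region, a local classifier sees labels that are nearly fair coins. The support vector machine also sees clearer labels on both sides, and its norm penalty places the boundary midway between them.

The exponent $1/2$ in part (b) is exact. Applying Theorem 6(a) to $f_{\rm SVM}$, with logarithmically shrinking radii, gives a strictly local classifier with loss $O(n^{-1/2+\eta})$ on every member of $\mathcal S$, for every $\eta>0$. The same reasoning applies to any classifier that converges faster than every power. No such classifier can therefore force a smaller exponent on strictly local methods.

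## 7 Discussion

The hypothesis of [ZR08] has a different answer for each loss. In noisy least-squares regression, a method pays in loss for the information that it receives. Its advantage over a local method is then limited to the factor $r^{-d}$ in sample size and the averaging in (3). A classifier can receive information without paying for it, since label probabilities may vary in a region where their sign is already known. This is why the gap in classification is so much larger. Absolute loss lies between the two. The choice of loss, which makes little difference to consistency, is thus decisive for the cost of locality.

These conclusions have limits. The local counterpart of Theorem 3 is a statistical construction, and we make no claim that it can be computed efficiently. Unless $\mu$ is known it uses far-off inputs, as Definition 1 permits. The constants in (2) and Theorem 5 depend on the dimension, and arbitrary real-valued labels are not covered. Finally, Theorem 7 uses symmetry of the noise about the threshold. It proves that a consistent support vector machine can outperform all strictly local methods, but it does not say how often this happens in applications.

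## A Proof of Theorem 3

We first prove a selection lemma for all three losses. For predictors $h,h'$, define

$$T_{h,h'}(x,y)=\psi\big(h(x)-h'(x)\big)\,\big(h(x)+h'(x)-2y\big),$$

where $\psi(u)$ is $\frac12\operatorname{sgn}u$, $\operatorname{sgn}u$ and $\frac52u$ for $p=0,1,2$ respectively, with $\psi(0)=0$. Then $T_{h',h}=-T_{h,h'}$, and

$$E\,T_{h,h'}\ge\mathcal E(h)-3\mathcal E(h').\tag{4}$$

Indeed, the expectation equals $\mathcal E(h)-\mathcal E(h')$ for $p=0$, and $\frac52$ times this difference for $p=2$. For $p=1$,

$$E(T_{h,h'}\mid x)\ge|h-h'|-2|h'-f^*|\ge|h-f^*|-3|h'-f^*|.$$

**Lemma 8** *Let $(h_j)$ be a countable list of predictors, with weights $w_j\ge1$ satisfying $\sum_je^{-w_j}\le1$. From $\nu\ge0$ independent examples one can measurably select an index $\hat\jmath$ such that, for every distribution and every $j$,*

$$E\,\mathcal E(h_{\hat\jmath})\le12\,\mathcal E(h_j)+240\Big(\frac{w_j}{\nu+1}\Big)^{q/2}.$$

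**Proof.** The case $\nu=0$ is trivial. Otherwise write $\mathcal E_j=\mathcal E(h_j)$, let $\hat T_{jl}$ be the sample mean of $T_{h_j,h_l}$, and put $B(z)=20(z/\nu)^{q/2}$. We claim that for each pair $j,l$ and each $z>0$,

$$\Pr\big(\hat T_{jl}<\mathcal E_j-6\mathcal E_l-B(z)\big)\le e^{-z}.\tag{5}$$

Given $x$, the noise $y-f^*(x)$ is sub-Gaussian with variance factor $1$. For $p\in\{0,1\}$, the conditional mean of $T$ lies in $[-4,4]$, so $T-ET$ is sub-Gaussian with variance factor $16+4$. The Chernoff bound and (4) give (5).

For $p=2$, put $U=(h_j-f^*)^2$ and $V=(h_l-f^*)^2$. Both lie in $[0,4]$, and $(h_j-h_l)^2\le2(U+V)$. Hence

$$E(e^{-T/20}\mid x)\le e^{-(U-V)/8+(h_j-h_l)^2/32}\le e^{-U/16}e^{3V/16}\le\Big(1-\frac U{20}\Big)\Big(1+\frac{6V}{20}\Big).$$

It follows that $Ee^{-T/20}\le\exp(-(\mathcal E_j-6\mathcal E_l)/20)$, and Markov's inequality gives (5).

Put $B_j=B(w_j)$, and let $\hat\jmath$ be the first minimizer of

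$$\sigma_j=B_j+\sup_l(\hat T_{jl}-B_l).$$

A minimizer exists because, for a given sample, the $\hat T_{jl}$ are uniformly bounded and only finitely many $B_j$ lie below any given level.

Apply (5) with $w_j+w_l+z$ in place of $z$. By a union bound and subadditivity of $B$, with probability at least $1-e^{-z}$,

$$\hat T_{jl}\ge\mathcal E_j-6\mathcal E_l-B_j-B_l-B(z)\qquad\text{for all }j,l.$$

On this event, antisymmetry gives $\sigma_j\le6\mathcal E_j+2B_j+B(z)$. Taking $l=j$ in the definition of $\sigma_{\hat\jmath}$ gives $\sigma_{\hat\jmath}\ge\mathcal E_{\hat\jmath}-6\mathcal E_j-2B_j-B(z)$. Therefore

$$\mathcal E_{\hat\jmath}\le12\mathcal E_j+4B_j+2B(z).$$

Integrating this tail bound and using concavity of $B$, we get $E\mathcal E_{\hat\jmath}\le12\mathcal E_j+4B_j+2B(1)\le12\mathcal E_j+6B_j$. Finally, $\nu+1\le2\nu$. ∎

**The construction.** Let $M=\lfloor n/(2K)\rfloor$. If $M=0$, then $\Phi(a,n/K)\ge2^{-1/2}$ and a constant rule suffices. Otherwise $M\ge n/(4K)$, so by (1) it is enough to prove the bound $C\Phi(a,M)$.

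Set aside the inputs $u=(x_1,\dots,x_M)$ and discard their labels. For $p\in\{1,2\}$, let $\bar f$ be $f$ clipped to $[-\rho,\rho]$. For $p=0$, let $\bar f=0$. Define a law $Q_u$ on label strings $z\in Y^M$ sequentially: given $z_1,\dots,z_i$, the label $z_{i+1}$ has mean

$$\bar f\big(((x_l,z_l))_{l\le i},\,x_{i+1}\big).$$

Using an auxiliary random seed, draw independent strings $z^1,z^2,\dots$ from $Q_u$.

For each integer $k\ge0$ with $4^k\le M$, put

$$\varepsilon_k=2^k/\sqrt M,\qquad m_k=\lceil M\varepsilon_k^{2-p}\rceil\le M.$$

Let $h_{k,j}$ be the predictor obtained by training $f$ on the first $m_k$ inputs with labels from $z^j$. Give it weight $w_{k,j}=2+k+2\log j$, so that $\sum e^{-w_{k,j}}\le1$.

In each cell, apply Lemma 8 to this list, using those of the remaining $n-M$ examples that fall in the cell. Predict in that cell with the selected function. Call the resulting randomized rule $\tilde g$. It uses no real label from outside the cell of the query.

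**Choice of scale.** Fix $P$ and $a$ as in the theorem, and let $\varepsilon=\Phi(a,M)$. We may assume $\varepsilon<1/2$. Choose $k$ with $\varepsilon<\varepsilon_k\le2\varepsilon$, and write $m=m_k$. Since $H$ is nonincreasing, $H(\varepsilon_k)\le M\varepsilon_k^2=4^k$.

If $a_m>\varepsilon_k$, we would have $H(\varepsilon_k)\ge(m+1)\varepsilon_k^p>M\varepsilon_k^2$. Consequently

$$a_m\le\varepsilon_k,\qquad \sum_{i<m}a_i^p\le H(\varepsilon_k)+m\varepsilon_k^p\le3\cdot4^k.\tag{6}$$

**A good predictor occurs early in the list.** Let $P_u^m$ be the true conditional law of the first $m$ labels given $u$. Let $Q_u^m$ be the corresponding marginal of $Q_u$, and put $I(u)=\mathrm{KL}(P_u^m\|Q_u^m)$.

The relative entropy between laws on $Y$ with means $v,v'$ satisfies $\mathrm{kl}(v,v')\le(v-v')^2/(1-v'^2)$. The chain rule therefore gives

$$E\,I(u)=\sum_{i<m}E\,\mathrm{kl}\big(f^*(x_{i+1}),\bar f(S_i,x_{i+1})\big)\le\frac2{1-\rho^2}\sum_{i<m}a_i^p\le C4^k.\tag{7}$$

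Here the expectations are under the true distribution. For $p\ge1$ we used admissibility, which ensures that clipping does not increase the error, and the bound $|f-f^*|\le2$. For $p=0$ each summand is at most $1$.

Given $u$, let $e(u)$ be the expected risk $\mathcal E$ of $f$ when it is trained on $m$ labels drawn from $P_u^m$. Let $G\subseteq Y^m$ be the set of strings for which the trained predictor has risk at most $2e(u)$. Then $P_u^m(G)\ge1/2$. Data processing applied to the indicator of $G$ yields

$$I(u)\ge\tfrac12\log\frac1{Q_u^m(G)}-\log2 .$$

Let $J$ be the first $j$ such that the first $m$ entries of $z^j$ form a string in $G$. Given $u$, it is geometric with mean $1/Q_u^m(G)$. By Jensen's inequality, $E(\log J\mid u)\le2I(u)+2\log2$. Together with (6) and (7), this gives

$$E\,\mathcal E(h_{k,J})\le2L_m(f,P)^q\le2\varepsilon_k^q,\qquad E\,w_{k,J}\le C4^k.\tag{8}$$

The index $J$ is used only in the analysis. It is independent of the last $n-M$ examples.

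**Summing over cells.** Let $\nu_A$ be the number of those examples in a cell $A$ with $\mu(A)>0$. Given $\nu_A$, they are i.i.d. from $P$ conditioned on $A$. The binomial bound $E(\nu_A+1)^{-1}\le((n-M+1)\mu(A))^{-1}$ implies

$$\sum_A\mu(A)\,E\frac1{\nu_A+1}\le\frac K{n-M+1}\le\frac1M .$$

Condition on $u$, the seed and $\nu_A$, and apply Lemma 8 in cell $A$ with comparator $h_{k,J}$. Multiply by $\mu(A)$, take expectations and sum. Since $q/2\le1$, Jensen's inequality and (8) give

$$E\,\mathcal E(\tilde g)\le12\,E\mathcal E(h_{k,J})+240\Big(\frac{Ew_{k,J}}M\Big)^{q/2}\le C\varepsilon_k^q .$$

**Removing the seed.** For $p\in\{1,2\}$, let $g$ be the average of $\tilde g$ over the seed. By convexity the risk does not increase. For $p=0$, let $g$ be the sign of that average. Whenever $g$ has the wrong sign, so does $\tilde g$ with probability at least $1/2$, so the risk at most doubles. Both operations preserve locality. This proves Theorem 3. ∎

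**The variants.** For $p=1$ and arbitrary $P$, clip at $\rho=1-1/n$. Every simulated label then has conditional probability at least $1/(2n)$. For probabilities $\pi>\pi'$ we have $\pi\log(\pi/\pi')\le(\pi-\pi')(1+\log(\pi/\pi'))$, and hence

$$\mathrm{kl}(f^*,\bar f)\le\tfrac12(1+\log 2n)\,(|f-f^*|+1/n).$$

The bound in (7) becomes $C4^k\log(2n)$ with an absolute constant, and the final loss bound gains a factor $\sqrt{\log(2n)}$.

For Gaussian noise, simulate each label from the unit-variance normal law centered at the prediction of $f$. The summands in (7) become $\frac12E(f-f^*)^2$. The rest is unchanged, since Lemma 8 used only that the noise is sub-Gaussian.

If $\mu$ is known, draw $u$ from $\mu^M$ as part of the seed.

## B Proof of Theorem 5

From now on $\mu$ is uniform. All our lower bounds use the following lemma.

**Lemma 9** *Let $g$ be $(r,\delta)$-local at sample size $n$. Let $\mathcal G$ be a finite nonempty set of regression functions, let $0<\gamma\le1/2$, and let $V\subseteq X$ be measurable. Suppose that for each $x\in V$, the set $\mathcal G$ can be divided into pairs $(F_+,F_-)$ such that:*

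1. *$F_\pm(x)=\pm\gamma$;*
2. *within distance $r$ of $x$, the two functions agree except on a set of measure at most $1/(6n\gamma^2)$, on which $F_\pm=\pm\gamma$.*

*Then some $P$ with regression function in $\mathcal G$ satisfies*

$$L_n(g,P)^q\ge\frac{\gamma^q}2\Big(\frac{\mu(V)}2-\delta\Big).$$

**Proof.** Fix $x\in V$ and one of its pairs. Let $\nu$ count the inputs in the exceptional set in condition 2, so that $E\nu\le1/(6\gamma^2)$. Since $\mathrm{kl}(\gamma,-\gamma)\le3\gamma^2$, Pinsker's inequality shows that, given the inputs, the two laws of the nearby labels have total variation distance at most $\sqrt{3\gamma^2\nu/2}$. The expectation of this bound is at most $1/2$.

Every prediction $v$ satisfies $\ell_p(v,\gamma)+\ell_p(v,-\gamma)\ge\gamma^q$. For inputs on which the locality condition holds, the two conditional expected losses at $x$ therefore sum to at least $\gamma^q(1-\sqrt{3\gamma^2\nu/2})$.

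Let $\delta(x)$ be the probability that the locality condition fails at $x$. The expected loss at $x$, averaged over the pair, is at least $\frac{\gamma^q}2(\frac12-\delta(x))$. Average over the pairs and integrate over $V$, using $\int\delta(x)\,dx\le\delta$. ∎

**A family of distributions.** We describe the family with several levels, as this will be needed in Appendix C. Level $k$ has a set $\mathcal J_k$ of $D_k$ indices, an amplitude $\gamma_k$, and a period $\tau_k$. The index sets are disjoint, $\frac12\ge\gamma_1\ge\gamma_2\ge\cdots>0$, and $1/(4\tau_k)$ is an integer.

Write $x^{(1)}$ for the first coordinate. Each index $j$ owns a slab $A_j\subseteq\{x^{(1)}<1/2\}$ of measure $v_j$, and these slabs are disjoint.

Let $W=\{x^{(1)}\ge3/4\}$. At level $k$, cut $W$ along the first coordinate into periods of length $\tau_k$. Cut every period into $D_k$ equal slabs, labeled in order by $\mathcal J_k$. Let $J_k(x)$ be the label of the slab containing $x$. If $\tau_k\le r$, an interval of length $2r$ is covered by at most $3r/\tau_k$ intervals of length $\tau_k$. Hence, for every $x$ and $j$,

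$$\mu\{x'\in W:\ \|x'-x\|\le r,\ J_k(x')=j\}\le(3r)^d/D_k.\tag{9}$$

For a string $\theta=(\theta_j)$ of symbols in $\{-1,0,1\}$, define $f_\theta^*$ as follows.

- On $A_j$, it equals $(1+\theta_j)/4$.
- At $x\in W$, it equals $\gamma_k\theta_{J_k(x)}$, where $k$ is the first level with $\theta_{J_k(x)}\ne0$. It equals zero if there is no such level.
- Elsewhere it equals zero.

Call the corresponding distribution $P_\theta$.

**Lemma 10** *There is a method $f$ such that, for all $\theta$ and all $i\ge0$,*

$$L_i(f,P_\theta)^q\le1\{p>0\}\sum_jv_je_j+\sum_k(2\gamma_k)^q\max_{j\in\mathcal J_k}e_j,\qquad e_j=3e^{-(i+1)v_j/129}.$$

**Proof.** Let $\bar y_j$ be the mean label in $A_j$, and let $\hat\theta_j$ be the symbol nearest to $4\bar y_j-1$. Put $\hat\theta_j=0$ if the slab contains no input. Given $\nu$ inputs in the slab, Hoeffding's inequality bounds the error probability by $2e^{-\nu/128}$. Averaging over $\nu$ and using $1-e^{-1/128}\ge1/129$ gives $\Pr(\hat\theta_j\ne\theta_j)\le e_j$.

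Predict with $f_{\hat\theta}^*$, or with its sign when $p=0$. On $A_j$ the loss is at most $1\{\hat\theta_j\ne\theta_j\}$. For $p=0$ it is zero there, because all the possible regression values are nonnegative.

If the loss at $x\in W$ is nonzero, there is a first level $k$ at which the symbol with index $J_k(x)$ is estimated incorrectly, and all earlier symbols at $x$ are zero. Both $|f_\theta^*(x)|$ and $|f_{\hat\theta}^*(x)|$ are then at most $\gamma_k$. The loss is thus at most $(2\gamma_k)^q$, and summing over $k$ completes the proof. ∎

**Choice of parameters.** To prove Theorem 5 we use one level. Put $N=nr^d$ and $\varepsilon=\Phi(a,N)/2$. Since $a_0=1$ and $N\ge1$, we have $\varepsilon\le1/2$. Let

$$m=\#\{i:a_i>\varepsilon\},\qquad H=H(\varepsilon)\ge1,\qquad D=\lfloor H\rfloor\ge H/2.$$

As $\varepsilon<\Phi(a,N)$, either $N\varepsilon^2<1$ or $N\varepsilon^2<H$. In both cases $N\varepsilon^2\le H$.

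For $u\in[0,1)$ define $\kappa(u)=\#\{i<m:a_i^p>u\}$. This function is nonincreasing, takes values in $[1,m]$, and has integral $H$. Divide $[0,1)$ into $D$ consecutive intervals, on each of which $\kappa$ has integral $H/D\ge1$. Their lengths $s_j$ satisfy $s_j\ge1/m$ and $\sum_js_j=1$. Take

$$v_j=s_j/2,\qquad \gamma=\varepsilon/\sqrt{12\cdot3^d},$$

and any allowed period $\tau\le r$. Let $\mathcal P=\{P_\theta:\theta\in\{-1,1\}^D\}$.

**The global method.** Regularity and $a_{m-1}>\varepsilon$ give $a_i\ge\varepsilon\min\{1,(m/(i+1))^b\}$. The second term in Lemma 10 is therefore at most

$$3(2\gamma)^qe^{-(i+1)/(258m)}\le C_ba_i^q .$$

For the first term we may assume $p\ge1$, so $q=p$. Since $pb\le1$, the sequence $(i+1)a_i^p$ is nondecreasing and at least $1$.

For $z>0$, let $\Gamma(z)=\sum_{j:s_j<z}s_j$ and $l=\lfloor1/z\rfloor$. On an interval of length less than $z$, the mean of $\kappa$ exceeds $l$. So $\kappa\ge l+1$ at its left endpoint, and that endpoint is smaller than $a_l^p$. It follows that

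$$\Gamma(z)\le a_l^p+z\le a_i^p\max\Big\{1,\frac{i+1}{l+1}\Big\}+z\le a_i^p\big(1+2(i+1)z\big).$$

With $\alpha=(i+1)/258$, we obtain

$$\sum_js_je^{-\alpha s_j}=\int_0^\infty\alpha e^{-\alpha z}\,\Gamma(z)\,dz\le517\,a_i^p.$$

Hence $L_i(f,P)\le C_ba_i$ for all $i$ and all $P\in\mathcal P$.

**Local methods.** For $x\in W$, pair the strings that differ only at the index $J_1(x)$. As $r<1/4$, the ball of radius $r$ around $x$ meets no slab $A_j$. Moreover,

$$6n\gamma^2(3r)^d=N\varepsilon^2/2\le D.$$

By (9), Lemma 9 applies with $V=W$. Since $\mu(W)=1/4$ and $\delta=1/16$, some $P\in\mathcal P$ has $L_n(g,P)^q\ge\gamma^q/32$. This proves Theorem 5. ∎

## C Proof of Theorem 6

**Part (a).** Use the rule in (2) with $r=R_n$. If $f$ is consistent on $P$, take $a_i=\sup_{j\ge i}L_j(f,P)$. Then $H(\varepsilon)<\infty$ for every $\varepsilon>0$, so $\Phi(a,N)\to0$ as $N\to\infty$.

For $a_i=(i+1)^{-\beta}$ and $\varepsilon\le1/2$, the sum $H(\varepsilon)$ has order $\varepsilon^{p-1/\beta}$ if $p\beta<1$, order $\log(1/\varepsilon)$ if $p\beta=1$, and order $1$ if $p\beta>1$. Thus $\Phi(a,N)=O(N^{-\beta^*})$, with an additional factor $\sqrt{\log N}$ in the middle case. Constant multiples of the curve are covered by (1). ∎

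For part (b) we need two more lemmas. The first produces a single distribution that is hard for infinitely many sample sizes.

**Lemma 11** *Let $\Theta$ be a nonempty complete metric space, and let $\theta\mapsto f_\theta^*$ be continuous into $\mathcal L_1(\mu)$. Fix a method $g$ and positive numbers $b_n$. Suppose that*

$$\sup_n\sup_{\theta\in O}L_n(g,P_\theta)/b_n=\infty$$

*for every nonempty open $O\subseteq\Theta$. Then $\limsup_nL_n(g,P_\theta)/b_n=\infty$ on a dense $G_\delta$ subset of $\Theta$.*

**Proof.** Changing $f^*$ by $\eta$ in $\mathcal L_1(\mu)$ changes the law of $S_n$ by at most $n\eta/2$ in total variation. It changes the risk of any fixed predictor by at most $4\eta$. Hence $\theta\mapsto L_n(g,P_\theta)$ is continuous. For each integer $j$, the set $\{\theta:\sup_nL_n(g,P_\theta)/b_n>j\}$ is therefore open, and it is dense by assumption. Apply Baire's theorem. ∎

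**Lemma 12** *For every method $f$ there is a universally consistent method $f'$ such that, for all $P$ and $n\ge2$,*

$$L_n(f',P)^q\le3L_{\lfloor n/2\rfloor}(f,P)^q+Ce^{-c\sqrt n},$$

*with absolute constants.*

**Proof.** On the first $\lfloor n/2\rfloor$ examples, train $f$ to obtain $h$, and train a universally consistent nearest neighbor rule [Sto77] to obtain $h'$. Let $\hat T$ be the mean of $T_{h,h'}$ on the remaining $\nu$ examples. Output $h'$ if $\hat T>\nu^{-1/4}$, and $h$ otherwise.

Condition on the first part of the sample. Since $|T|\le10$, we have $|\hat T-ET_{h,h'}|\le\nu^{-1/4}$ except with probability at most $2e^{-\sqrt\nu/200}$. Suppose this inequality holds. If $h'$ is chosen, then $ET_{h',h}<0$, so (4) gives $\mathcal E(h')\le3\mathcal E(h)$. If $h$ is chosen, then (4) gives $\mathcal E(h)\le3\mathcal E(h')+2\nu^{-1/4}$. The first fact yields the stated bound, and the second yields universal consistency. ∎

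**Part (b).** Use the family of Appendix B with levels $k\ge1$ and

$$\gamma_k=2^{-\beta k-1},\qquad \tau_k=2^{-k-2},\qquad D_k=\begin{cases}\lceil2^{(1-p\beta)k}\rceil,&p\ge1,\\ \lceil2^k/k^2\rceil,&p=0.\end{cases}$$

Set $v_j=c_02^{-k}$ for $j\in\mathcal J_k$. Since $\sum_kD_k2^{-k}<\infty$, we may choose $c_0>0$ so that $\sum_jv_j\le1/2$. Lemma 10 gives, uniformly in $\theta$,

$$L_i(f,P_\theta)^q\le C\sum_{k\ge1}2^{-q\beta k}e^{-c(i+1)2^{-k}}\le C(i+1)^{-q\beta}.$$

The last step follows by splitting the sum at $2^k=i+1$. By Lemma 12, we can make $f$ universally consistent while retaining this rate.

Define

$$Z_k(\theta)=\{x\in W:\ \theta_{J_l(x)}=0\text{ for all }l\le k\},$$

and let $\Theta$ consist of the strings with $\mu(Z_k(\theta))>0$ for every $k$. Each of these conditions involves finitely many symbols, so $\Theta$ is compact in the product topology. It contains the zero string. The map $\theta\mapsto f_\theta^*$ is continuous into $\mathcal L_1$, because $\gamma_k\to0$ and $\sum_jv_j<\infty$. Take $\mathcal P=\{P_\theta:\theta\in\Theta\}$.

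Let $g$ be strictly local, with parameters $R_n,\delta_n$. By enlarging the radii we may assume $R_n\ge1/\log(n+2)$. Let $k=k(n)$ be the least level satisfying

$$D_k\ge6n\gamma_k^2(3R_n)^d.$$

The ratio $D_k/\gamma_k^2$ has order $2^{k\beta/\beta^*}$ for $p\ge1$, and order $2^{k\beta/\beta^*}/k^2$ for $p=0$. Thus $k(n)$ has order $\log n$. For large $n$ we have $\tau_k\le R_n<1/4$, and minimality of $k$ gives

$$\gamma_k\ge c\,(nR_n^d)^{-\beta^*}\quad(p\ge1),\qquad \gamma_k\ge c\,(nR_n^d\log^2n)^{-\beta^*}\quad(p=0).\tag{10}$$

Let $O\subseteq\Theta$ be nonempty and open. For some $\theta^0\in O$ and some $k_0$, it contains every member of $\Theta$ that agrees with $\theta^0$ through level $k_0$. Put $Z=Z_{k_0}(\theta^0)$.

For large $n$ we have $k>k_0$. Choose $j_0\in\mathcal J_k$ such that $Z\cap\{J_k=j_0\}$ has positive measure. Consider all strings that agree with $\theta^0$ through level $k_0$, take values in $\{-1,1\}$ on $\mathcal J_k\setminus\{j_0\}$, and vanish elsewhere. They belong to $\Theta$, and hence to $O$.

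The set $V=Z\setminus\{J_k=j_0\}$ has measure at least $\mu(Z)-1/(4D_k)$, which exceeds $\mu(Z)/2$ for large $n$. For $x\in V$, pair the strings by flipping the symbol with index $J_k(x)$. By (9) and Lemma 9,

$$\sup_{\theta\in O}L_n(g,P_\theta)^q\ge\frac{\gamma_k^q}2\Big(\frac{\mu(Z)}4-\delta_n\Big).$$

Now use (10), together with $\delta_n\to0$, $R_n\to0$ and $2\beta^*<1$. The hypothesis of Lemma 11 holds with $b_n=n^{-\beta^*}$ for $p\ge1$, and with $b_n=n^{-\beta^*}/\log(n+1)$ for $p=0$. This proves Theorem 6. ∎

## D Proof of Theorem 7

The space $\mathcal H$ is the Sobolev space $H^1[0,1]$, with inner product

$$\langle F,G\rangle=\frac12\int_0^1(F'G'+FG)\,dx+\frac12\big(F(0)G(0)+F(1)G(1)\big).$$

Integration by parts verifies the reproducing property. In particular, $\|F\|_\infty\le\|F\|_{\mathcal H}$.

**Lemma 13** *Let $(t,\varphi)\in\mathcal S$ and $0<\lambda\le1/1604$. Let $F$ minimize $\lambda\|F\|_{\mathcal H}^2+E(1-yF(x))_+$ under $P_{t,\varphi}$. Then $F(x)\ge(x-t)/3$ for $x\ge t$, and $F(x)\le(x-t)/3$ for $x\le t$.*

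**Proof.** The minimizer is unique by strict convexity. Clipping to $[-1,1]$ increases neither term, so $|F|\le1$. For such functions the hinge risk equals $1-\int f^*F$. Thus $F$ is the unique minimizer of $\lambda\|F\|_{\mathcal H}^2-\int f^*F$ subject to $|F|\le1$.

We use a comparison argument. Suppose $G\in\mathcal H$ satisfies $G\le1$, and suppose $U=(G-F)_+1_I$ belongs to $\mathcal H$, where $I$ is an interval. Then $F+U$ is feasible, so first-order optimality gives $2\lambda\langle F,U\rangle\ge\int f^*U$. The form of the inner product gives $\langle G-F,U\rangle=\|U\|_{\mathcal H}^2$. Hence

$$2\lambda\|U\|_{\mathcal H}^2\le2\lambda\langle G,U\rangle-\int f^*U.\tag{11}$$

First put $x_0=t+1/5$, and take $I=[0,1]$ and $G(x)=1-200(x-x_0)^2$. Since $F\ge-1$, the function $U$ is supported in $[x_0-1/10,x_0+1/10]\subset(0,1)$, where $f^*\ge1/4$. Integration by parts gives

$$2\langle G,U\rangle=\int(400+G)U\le401\int U.$$

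The right side of (11) is therefore nonpositive. So $U=0$ and $F(x_0)=1$. The transformation $(x,y)\mapsto(1-x,-y)$ preserves the family and the kernel, and it shows in the same way that $F(t-1/5)=-1$.

Next, replace $F(x)$ by $-F(2t-x)$ on $[t-1/5,t+1/5]$, leaving it unchanged elsewhere. The endpoint values match. Because $\varphi$ is odd, the objective is unchanged. By uniqueness, $F(t)=0$.

Finally, take $I=[t,1]$ and

$$G=\frac{k(x_0,\cdot)-e^{-1/5}k(t,\cdot)}{1-e^{-2/5}}.$$

This function is zero on $[0,t]$, equals $\sinh(x-t)/\sinh(1/5)$ on $[t,x_0]$, and equals $e^{-(x-x_0)}$ on $[x_0,1]$. Thus $(x-t)/3\le G(x)\le1$ on $I$.

The corresponding $U$ vanishes at $t$ and at $x_0$. It therefore belongs to $\mathcal H$, and $\langle G,U\rangle=0$ by the reproducing property. As $f^*\ge0$ on $I$, inequality (11) gives $U=0$. This proves the bound for $x\ge t$. The other bound follows by the same transformation as before. ∎

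**Part (a).** We use the following stability result [SC08, Theorem 5.9 and Corollary 5.10]. For the hinge loss and the population minimizer $F$ at $\lambda=\lambda_n$, there is a measurable function $\zeta$ with $|\zeta|\le1$, not depending on the sample, such that

$$\|\hat F_n-F\|_{\mathcal H}\le\frac1{\lambda_n}\Big\|\frac1n\sum_{i=1}^n\zeta(x_i,y_i)k(x_i,\cdot)-E\,\zeta(x,y)k(x,\cdot)\Big\|_{\mathcal H}.$$

The norm on the right has expectation at most $n^{-1/2}$, and changing one example changes it by at most $2/n$. By the bounded differences inequality, it exceeds $n^{-1/2}+z$ with probability at most $e^{-nz^2/2}$. Writing $\Delta=\|\hat F_n-F\|_\infty$, we conclude that for every integer $j\ge1$,

$$E\Delta^j\le C_j\,n^{-j(1/2-s)}.$$

For large $n$, Lemma 13 shows that $\hat F_n(x)$ has the sign of $x-t$ whenever $|x-t|>3\Delta$. By Taylor's theorem, $|\varphi(u)|\le C_{\varphi,j}|u|^{j-1}$. Therefore

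$$L_n(f_{\rm SVM},P_{t,\varphi})\le E\int_0^1|\varphi(x-t)|\,1\{|x-t|\le3\Delta\}\,dx\le C_{\varphi,j}\,n^{-j(1/2-s)}.$$

Since $j$ is arbitrary, part (a) follows.

**Part (b).** We first note that functions vanishing near zero are dense in $\mathcal F$. Let $\chi$ be smooth, even and nondecreasing in $|u|$, with $\chi=0$ on $[-1,1]$ and $\chi=1$ outside $[-2,2]$. For $\varphi\in\mathcal F$ and $0<\eta\le1/20$, the function $\varphi(u)\chi(u/\eta)$ belongs to $\mathcal F$. All derivatives of $\varphi$ vanish at zero, so Taylor's theorem and the product rule show that it tends to $\varphi$ in $C^\infty$ as $\eta\to0$.

Let $g$ be strictly local, with parameters $R_n,\delta_n$. Enlarge the radii if necessary so that $nR_n\to\infty$. Let $O\subseteq\mathcal S$ be nonempty and open. By density, we can choose $t$, $\varphi$ and $0<\omega\le1/40$ such that both $(t-\omega,\varphi)$ and $(t+\omega,\varphi)$ lie in $O$, and $\varphi=0$ on $[-2\omega,2\omega]$.

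Fix $\varphi_1\in\mathcal F$ with $\varphi_1=1/2$ on $[\omega/2,1]$, and put

$$\gamma_n=(12nR_n)^{-1/2},\qquad \varphi^{(n)}=(1-2\gamma_n)\varphi+2\gamma_n\varphi_1.$$

For large $n$, convexity gives $\varphi^{(n)}\in\mathcal F$, and both $(t\mp\omega,\varphi^{(n)})$ lie in $O$. On $[t-\omega/2,t+\omega/2]$, their regression functions are the constants $+\gamma_n$ and $-\gamma_n$, respectively.

Once $R_n\le\omega/4$, Lemma 9 applies to these two functions with $V=[t-\omega/4,t+\omega/4]$. Indeed, a ball of radius $R_n$ has measure at most $2R_n=1/(6n\gamma_n^2)$. We obtain

$$\sup_{(t',\varphi')\in O}\sqrt n\,L_n(g,P_{t',\varphi'})\ge\frac{\omega/4-\delta_n}{2\sqrt{12R_n}}\longrightarrow\infty.$$

The map $(t,\varphi)\mapsto\varphi(\cdot-t)$ is continuous into $\mathcal L_1[0,1]$. Lemma 11, with $b_n=n^{-1/2}$, completes the proof. ∎
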